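\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{microtype,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pref}{\texttt{Pref-MH}}
\newcommand{\relay}{\texttt{Relay-MH}}

\title{When Bradley and Terry Are Wrong:\\ Robust MCMC From Preference Voting, and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metropolis--Hastings can be run exactly from pairwise votes, provided that the judge obeys the Bradley--Terry (BT) model. We determine what remains possible when the judge's log-odds are only within $\eps$ of that model. The error of the existing sampler, \pref, is of order $\eps\sqrt\tau$ in the worst case, where $\tau$ is its relaxation time. Whether this amplification can be avoided depends on whether the judge has memory. For memoryless judges we introduce \relay. It is exactly reversible however intransitive the judge is, its target does not depend on the proposal, and it reproduces \pref{} under BT. With a polynomial budget of $Q$ votes it attains error $O(\eps(1+D/\log Q))$, where $D$ is the spread of the score under the target. This bound involves neither dimension nor mixing time, and it is optimal up to constants. For judges with memory we prove that every algorithm incurs worst-case error $\Omega(\min\{1,\eps\sqrt\tau/\log^2Q\})$, even if the judge never contradicts itself. Thus \pref{} is nearly minimax optimal in that setting, and fixed and history-dependent errors of the same size are exponentially separated in sampling cost.
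\end{abstract}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Judge within $\eps$ of BT & \pref & Best sampler with $Q$ votes\\
\midrule
Memoryless & $\eps\sqrt\tau$ & $\eps\,(1+D/\log Q)$\\
With memory & $\eps\sqrt\tau$ & between $\eps\sqrt\tau/\log^2Q$ and $\eps\sqrt\tau$\\
\bottomrule
\end{tabular}
\caption{\textbf{Worst-case total variation error}, up to constants and capped at one. Section~\ref{sec:method} gives the parameter ranges.}
\end{table}

\section{Introduction}

Many properties that we want from a generative model are easier to compare than to score. Smogorghevski, Rosenfeld and Romano~\cite{srr} showed that comparisons suffice for Markov chain Monte Carlo (MCMC). Their sampler, \pref, shows the current and proposed states to a judge, collects a few votes, and accepts or rejects. If the votes follow the Bradley--Terry (BT) model~\cite{bt} with a latent score $s$, the chain is exactly reversible for the base distribution tilted by $e^s$.

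Real judges depart from this model. Language models favor longer answers and particular positions~\cite{zheng}, and their preferences contain cycles~\cite{xu}. A person, or a model that keeps its context, can also be influenced by what it has already seen. These departures are a special concern for MCMC, because one sample is the result of a long sequence of decisions, and small errors can all push in the same direction. The effect of BT violations is left open in~\cite{srr}.

We address this problem for all samplers at once: \emph{how accurately can one sample from the votes of a judge that is only approximately BT?} The damage done by cycles and fixed biases can be prevented from growing with the mixing time. The damage done by memory cannot.

\subsection*{Preview of \relay{} and key contributions}

We first analyze \pref{} itself. If every vote has log-odds within $\eps$ of BT, its error is at most $4\eps\sqrt\tau$ after burn-in (Thm.~\ref{thm:upper}). A slight preference for longer outputs attains this order, and no change to the acceptance rule helps (Prop.~\ref{prop:local}).

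Our first main result removes the factor $\sqrt\tau$ for memoryless judges. \relay{} never compares the current state with the proposal. It routes the comparison through a fixed ladder of anchor states, so that the comparisons form a tree. Any system of odds on a tree is a BT model. The sampler is therefore exact, for an explicit target, with no choice model assumed (Thm.~\ref{thm:exact}). It can build its own ladder, and its error is then independent of $\tau$ (Thm.~\ref{thm:robust}) and optimal up to constants (Thm.~\ref{thm:optimal}).

Our second main result shows that no such repair exists for judges with memory (Thm.~\ref{thm:memory}). The judge in the proof gives each state a score, accurate to within $\eps$, when it first sees that state. It then votes exactly by BT with those scores. This defeats every algorithm with a subexponential budget, although the base distribution and proposal are fully known and the ideal chain mixes rapidly. Had errors of the same size been fixed in advance, a polynomial budget would have sufficed (Cor.~\ref{cor:sep}).

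\paragraph{Related work.}
Exact samplers based on comparisons assume a correct choice model~\cite{srr,fkt,sanborn}. General perturbation bounds for Markov chains multiply the one-step error by a mixing time~\cite{mitrophanov,alquier}. Square-root improvements are known in other settings~\cite{lls,birrell}, and Theorem~\ref{thm:upper} is a result of that kind. These works analyze a given chain. To our knowledge, the optimal error over all samplers has not been determined before, nor has its dependence on the judge's memory. A different response to non-BT preferences is to change the target to a Nash equilibrium~\cite{munos,hosseini}; we keep the target of~\cite{srr}. Appx.~\ref{app:related} credits the techniques that we borrow.

\section{Problem Setup and Background}

Let $p_0$ be a base distribution on a space $\X$, and let $s:\X\to\mathbb R$ be an unknown score. The target is the probability distribution
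\[
\pi(x)\propto p_0(x)e^{s(x)} .
\]
The user supplies an initial distribution $\mu_0$ and a proposal kernel $q$, and can compute
\[
r_0(x,y)=\frac{p_0(y)\,q(x\mid y)}{p_0(x)\,q(y\mid x)}\in(0,\infty)
\]
for each proposed move. The \emph{error} of a sampler is the total variation distance between the law of its output and $\pi$. We write $\sigma(\theta)=1/(1+e^{-\theta})$, and $c,C$ denote positive absolute constants.

\paragraph{The \pref{} sampler.}
From state $x$, \pref{} draws $y\sim q(\cdot\mid x)$ and requests $N$ votes. If $K$ of them favor $y$, it moves with probability
\begin{equation}\label{eq:rule}
\min\Bigl\{1,\;r_0(x,y)\,\frac{K}{N-K+1}\Bigr\}.
\end{equation}
We use the lazy version, which skips each step with probability $1/2$. The \emph{exact BT judge} for $s$ favors $y$ with probability $\sigma(s(y)-s(x))$, independently across votes. With this judge the transition kernel $P$ is reversible for $\pi$~\cite[Thm.~2]{srr}.

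\paragraph{Imperfect judges.}
Let $0<\eps\le1$. A judge is \emph{$\eps$-BT for $s$} if, conditionally on the whole past, each vote on a pair $(x,y)$ favors $y$ with probability $\sigma(\theta)$ for some $\theta$ satisfying
\[
|\theta-(s(y)-s(x))|\le\eps .
\]
A judge, whether $\eps$-BT or not, is \emph{memoryless} if $\theta=\theta(x,y)$ is a fixed real-valued function of the pair. Independent calls to a language model with a fresh context are the motivating example. We show pairs to a memoryless judge in random order. This preserves the $\eps$-BT property and ensures $\theta(y,x)=-\theta(x,y)$.

\paragraph{Parameters.}
Let $\tau\ge1$ be the inverse spectral gap of $P$, and let $\bar s$ be a median of $s$ under $\pi$. The range of the score, its spread, and the quality of the initialization are
\[
R=\sup s-\inf s,\qquad D=\E_\pi|s-\bar s|\le R,\qquad B=1+\log\bigl(1+\chi^2(\mu_0\|\pi)\bigr).
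\]
These quantities describe the ideal problem and do not depend on the judge's errors. Rejection sampling from $p_0$ can cost $e^{\Omega(R)}$ draws, so we aim for budgets polynomial in $\tau$, $R$ and $B$.

\section{Proposed Method: Robust Sampling from Imperfect Judges}\label{sec:method}

\subsection{How errors accumulate within \pref}

An $\eps$-BT judge changes each acceptance probability by a factor of at most $e^{\eps}$, for every $N$. The cumulative effect grows with the square root of the relaxation time.

\begin{theorem}[Error of \pref]\label{thm:upper}
For every $N\ge1$ and every $\eps$-BT judge, with or without memory, the law $\mu_t$ of \pref{} after $t$ steps satisfies
\[
\TV(\mu_t,\pi)\le4\eps\sqrt\tau+e^{B/2-t/(4\tau)} .
\]
See Appx.~\ref{app:upper} for the proof.
\end{theorem}

\subsection{Impossibility of repairing the acceptance rule alone}

Let $\X=\{1,\dots,n\}$ with $n$ even, and think of a state as the length of a response. Let $p_0$ be uniform and $s=0$. Let $q$ step left or right with probability $1/2$ each, staying put if the step would leave $\X$. The \emph{length-biased judge} has $\theta(x,y)=\eps\,\mathrm{sign}(y-x)$. It is memoryless, transitive and $\eps$-BT.

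\begin{proposition}[Local comparisons amplify bias]\label{prop:local}
In this example $\tau=\Theta(n^2)$, and the stationary error of \pref{} is at least $c\min\{1,\eps\sqrt\tau\}$ for every $N$. Any sampler that compares only adjacent states has error at least $c\min\{1,\eps n\}$, either in this example or for the score $s'(x)=\eps x$ with its exact BT judge.

See Appx.~\ref{app:lower} for the proof.
\end{proposition}

For instance, with $n=1000$ and $\eps=0.02$, the judge favors the longer response about $50.5\%$ of the time. \pref{} then puts $86\%$ of its mass on the longest $10\%$ of states. More votes per step do not help. We have to change which pairs are compared.

\subsection{An exact sampler for every memoryless judge via relayed votes}

A coin with log-odds $\theta$ returns $1$ with probability $\sigma(\theta)$. To \emph{merge} two coins, flip both until they agree and return the common value. The merged coin has the sum of the two log-odds.

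Fix a \emph{ladder} of anchor states $a_1,\dots,a_L$. A \emph{tagging rule} compares a state $x$ with the anchors, using fresh votes, and returns an index $i$. It is meant to find an anchor of similar quality. For a memoryless judge the tag has a fixed law $\kappa(i\mid x)$, which we never need to compute.

A \emph{relayed vote} between tagged states $(x,i)$ and $(y,j)$ merges the judge's coins along the path
\[
x,\ a_i,\ a_{i\pm1},\ \dots,\ a_j,\ y .
\]
We merge the ladder edges by recursive halving, and then merge in the two end edges. The log-odds of the result is $\hat s(y,j)-\hat s(x,i)$, where
\begin{equation}\label{eq:shat}
\hat s(x,i)=h_i+\theta(a_i,x),\qquad h_i=\sum_{k<i}\theta(a_k,a_{k+1}).
\end{equation}
So relayed votes follow a BT model on tagged states, whatever the function $\theta$ is. Algorithm~\ref{alg:relay} passes them to the rule~\eqref{eq:rule}.

\begin{algorithm}[h]
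\caption{\relay}\label{alg:relay}
\begin{algorithmic}[1]
\Require Initial law $\mu_0$, proposal $q$, ladder, tagging rule, votes $N$, iterations $T$
\State Draw $x\sim\mu_0$ and compute its tag $i$.
\For{$t=1,\dots,T$}
\State With probability $1/2$, skip to the next iteration.
\State Draw $y\sim q(\cdot\mid x)$ and compute its tag $j$.
\State Take $N$ relayed votes between $(x,i)$ and $(y,j)$, and let $K$ count those favoring $(y,j)$.
\State Replace $(x,i)$ by $(y,j)$ with the probability in Eq.~\eqref{eq:rule}.
\EndFor
\State \Return $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exactness without a choice model]\label{thm:exact}
Fix any memoryless judge, ladder and tagging rule.
\begin{enumerate}
\item For every $q$ and $N$, \relay{} satisfies detailed balance with respect to $p_0(x)\kappa(i\mid x)e^{\hat s(x,i)}$. When this measure is finite, its normalized marginal
\[
\hat\pi(x)\propto p_0(x)\sum_i\kappa(i\mid x)e^{\hat s(x,i)}
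\]
depends on neither $q$ nor $N$.
\item If the judge is exactly BT, the sequence of states has the same law as in \pref.
\item If the judge is $\eps$-BT, the measure is finite and $\TV(\hat\pi,\pi)\le e^{\eps L}-1$.
\end{enumerate}
See Appx.~\ref{app:exact} for the proof.
\end{theorem}

In the numerical example above, a single anchor brings the stationary error below $0.021$, at about four votes per relayed vote. When the scores have a large range, one anchor is not enough. Two states far above it both win almost every vote against it, and merging becomes exponentially slow. A ladder avoids this, because its edges all lean the same way and merge quickly.

The sampler can find a ladder by itself. Whenever it meets a state far from every anchor, it inserts that state and restarts. A parameter $\Lambda$ sets the spacing of the anchors.

\begin{theorem}[Error independent of the mixing time]\label{thm:robust}
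Suppose that $\eps$ and upper bounds $\tau,R,B$ are given, and put $H=2N\tau B(1+R)^2/\eps^2$. For every $\Lambda\ge\max\{1,\eps R\}$, the version of \relay{} in Appx.~\ref{app:robust} starts with no anchors, uses at most $Ce^{14\Lambda}H\log^2H$ votes, and has error at most
\[
C\eps\,(1+D/\Lambda)
\]
for every memoryless $\eps$-BT judge. In particular, a budget $Q\ge\max\{CH^3,e^{28\eps R}\}$ gives error at most $C\eps(1+D/\log Q)$.

See Appx.~\ref{app:robust} for the proof.
\end{theorem}

For $\eps R\le1$ we may take $\Lambda=1$. The budget is then nearly linear in $\tau$, and the error is $O(\eps(1+D))$.

\subsection{Optimality}

Both terms of the error are necessary. This holds near every nondegenerate instance, and for samplers of any form.

\begin{theorem}[Optimality for memoryless judges]\label{thm:optimal}
Fix $p_0,q,\mu_0,s$ and $Q\ge2$ with $\eps R\le\log Q$. Suppose that some set has $\pi$-probability in $[1/4,3/4]$. For every sampler that uses at most $Q$ votes, there are a score $s'$ with $\sup|s'-s|\le1$ and a memoryless $\eps$-BT judge for $s'$ on which the error is at least
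\[
c\,\eps\,(1+D/\log Q)-1/Q .
\]
See Appx.~\ref{app:lower} for the proof.
\end{theorem}

Passing from $s$ to $s'$ changes $\tau$, $B$, $1+R$ and $1+D$ by at most constant factors, so this matches Theorem~\ref{thm:robust}.

\subsection{Judges with memory}

\relay{} works because a state is judged in the same way however it was reached. One might hope to enforce this on a judge with memory by caching answers, shuffling queries or adding decoys. The next theorem rules out all such strategies.

\begin{theorem}[Amplification is unavoidable with memory]\label{thm:memory}
Let $Q\ge C$ be an integer, $1/Q\le\eps\le1$, and $C\log^2Q\le\tau\le Q$. There are a finite space $\X$ with uniform $p_0$, a symmetric proposal $q$ and a state $x_0$ with the following property. For every algorithm that knows these objects and uses at most $Q$ votes, there are
\begin{itemize}
\item a score $s$ that has relaxation time at most $\tau$ and $R,B\le C\log Q$, for $N=1$ and $\mu_0=\delta_{x_0}$, and
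\item an $\eps$-BT judge for $s$,
\end{itemize}
on which the error is at least
\[
c\min\bigl\{1,\ \eps\sqrt\tau/\log^2Q\bigr\}.
\]
The judge assigns each state $x$ a value $\tilde s(x)\in[s(x)-\eps,s(x)]$ at first sight, and always votes by BT with these values. The bound holds even if it announces the values.

See Appx.~\ref{app:memory} for the proof.
\end{theorem}

In the proof, the good states form layers joined by long trails, which can be followed only by watching the score. Some trails are bright and some are too dim to see. The layers grow slowly in one direction, and the only sign of this is that slightly more trails lead that way. When the algorithm meets a trail from its smaller layer, the judge makes it look a little dimmer. The dimmest trails disappear, and what remains looks the same in both directions. A memoryless judge cannot do this, because the change depends on the end from which the trail was met.

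By Theorems~\ref{thm:upper} and~\ref{thm:memory}, one-vote \pref{} is minimax optimal against judges with memory, up to a factor $\log^2Q$, once $Q$ covers its burn-in. Comparing with Theorem~\ref{thm:robust} gives an exponential separation.

\begin{corollary}[Fixed versus history-dependent errors]\label{cor:sep}
For every large $d$ there is a class of instances with $\eps=d^{-2}$ on which $d^{O(1)}$ votes give error $O(1/d)$ against all memoryless $\eps$-BT judges, while error below $c$ against all $\eps$-BT judges requires more than $e^d$ votes.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:memory} with $Q=\lceil e^d\rceil$ and $\tau=d^8$. Its scores have $D\le R=O(d)$ and $B=O(d)$, so Theorem~\ref{thm:robust} applies with $\Lambda=1$.
\end{proof}

\section{Discussion}

Exact reversibility does not require the BT assumption. It is enough that the judge answers each question with a fixed law. For language model judges, this favors independent calls and comparisons with fixed reference items. For a judge that remembers earlier questions, consistency of its answers does not certify the samples.

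The results have limits. We measure misspecification uniformly in log-odds, which excludes judges that are grossly wrong on a few pairs. Relayed votes have a random cost, the constants in Theorem~\ref{thm:robust} are large, and its budget is polynomial only when $\eps R$ is at most logarithmic. We have not tested the method experimentally. The judge in Theorem~\ref{thm:memory} is adversarial, and milder forms of memory may be correctable. The factor $\log^2Q$ in that theorem remains open.

\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Sampling from inexact scores.}
MCMC tolerates a fixed pointwise approximation of the log-density~\cite{ak,sj}, and we use the associated bounded-perturbation argument~\cite{hs}. Theorem~\ref{thm:memory} shows that this tolerance is lost when the approximation is chosen as the queries arrive. Our judges with memory resemble Santha--Vazirani sources~\cite{sv}. For corruptions of independent samples, by contrast, adaptive and oblivious adversaries are equivalent up to polynomial factors~\cite{bv}.

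\paragraph{Correcting a judge.}
Relayed votes are in the spirit of local reconstruction and sampling correctors~\cite{ss,cgr}. Placing items against anchors is a known tool in noisy ranking~\cite{fops}, and merging coins by recursive halving is the divide-and-conquer Bernoulli factory of~\cite{sg}. We combine these tools to make an arbitrary memoryless judge exactly BT. The effect of BT misspecification on learning, as opposed to sampling, is studied in~\cite{pbr}.

\paragraph{Query lower bounds.}
Hidden paths~\cite{aldous}, random vertex names~\cite{childs} and tree-like exploration of random graphs~\cite{gr} are standard devices. The new step in Theorem~\ref{thm:memory} is the direction-dependent dimming, which lets a small error in the score conceal a difference in degrees.

\section{Mathematical Proofs}

We start with two elementary facts. Let $\alpha(r,\theta)$ be the mean of $\min\{1,rK/(N-K+1)\}$ for $K\sim\mathrm{Binomial}(N,\sigma(\theta))$. The first identity below is due to~\cite{srr}.

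\begin{lemma}\label{lem:alpha}
We have $\alpha(r,\theta)=re^\theta\alpha(1/r,-\theta)$ and $\alpha(1,0)\ge1/2$. The function $\alpha$ is nondecreasing in $\theta$, and $|\log\alpha(r,\theta)-\log\alpha(r,\theta')|\le|\theta-\theta'|$.
\end{lemma}
\begin{proof}
With $p=\sigma(\theta)$,
\[
\alpha(r,\theta)=\sum_{k=1}^N\min\Bigl\{\binom Nk,\ r\binom N{k-1}\Bigr\}p^k(1-p)^{N-k}.
\]
Substituting $k\mapsto N+1-k$ gives the identity. The same formula gives $\alpha(1,0)=1-2^{-N}\binom N{\lfloor N/2\rfloor}\ge1/2$. The rule is nondecreasing in $K$, so $\alpha$ is nondecreasing in $\theta$. By the identity, $e^{-\theta}\alpha(r,\theta)$ is nonincreasing. These two facts give the last claim.
\end{proof}

Second, if $\nu$ is a probability measure and $\nu'=e^g\nu/Z$ with $Z=\E_\nu e^g$, then
\begin{equation}\label{eq:tilt}
\TV(\nu',\nu)\le\tfrac12|1-Z|+\tfrac12\E_\nu|e^g-1|\le\E_\nu|e^g-1| .
\end{equation}

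\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Put $\eta=e^\eps-1\le2\eps$. Condition on the past and on a proposed move $x\to y$, and let $\Delta=s(y)-s(x)$. The count $K$ lies stochastically between the binomials with log-odds $\Delta-\eps$ and $\Delta+\eps$. By Lemma~\ref{lem:alpha}, the acceptance probability differs from its ideal value by at most $\eta$ times that value. This remains true after averaging over the past given $(x,y)$.

Work in $L^2(\pi)$, and write
\[
\mathcal E(g)=\langle g,(I-P)g\rangle=\tfrac12\iint\pi(dx)P(x,dy)(g(y)-g(x))^2 .
\]
If $f_t=d\mu_t/d\pi$ is in $L^2(\pi)$, then the preceding bound and Cauchy--Schwarz give
\[
|\mu_{t+1}(g)-\mu_t(Pg)|\le\eta\iint\pi(dx)f_t(x)P(x,dy)|g(y)-g(x)|\le\eta\|f_t\|\sqrt{2\mathcal E(g)} .
\]
In particular $f_{t+1}$ exists and is in $L^2(\pi)$. Let $u=f_t-1$ and $v=f_{t+1}-1$, and take $g=v$. Laziness makes $P$ positive semidefinite, so
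\begin{align*}
\|v\|^2&\le\langle u,Pv\rangle+\eta\|f_t\|\sqrt{2\mathcal E(v)}\\
&\le\tfrac12\langle u,Pu\rangle+\tfrac12\langle v,Pv\rangle+\tfrac12\mathcal E(v)+\eta^2\|f_t\|^2 .
\end{align*}
The two middle terms sum to $\|v\|^2/2$. With $\chi_t^2=\|f_t-1\|^2$, we obtain
\[
\chi_{t+1}^2\le(1-1/\tau)\chi_t^2+2\eta^2(1+\chi_t^2).
\]
If $4\eta^2\tau>1$, the theorem is trivial. Otherwise $\chi_t^2\le e^{-t/(2\tau)}\chi_0^2+4\eta^2\tau$, and the result follows from $\TV(\mu_t,\pi)\le\chi_t/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\begin{proof}
Every merge terminates almost surely, since all log-odds are finite. Given the tagged states, relayed votes are independent and exactly BT for $\hat s$. Equip the tagged space with the base law $p_0(x)\kappa(i\mid x)$ and the proposal $q(y\mid x)\kappa(j\mid y)$. The factors $\kappa$ cancel in the base--proposal ratio, which equals $r_0(x,y)$. So \relay{} is \pref{} on the tagged space with an exact BT judge, and the identity in Lemma~\ref{lem:alpha} is the detailed balance equation of part~1.

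For an exact BT judge, Eq.~\eqref{eq:shat} telescopes to $\hat s(x,i)=s(x)-s(a_1)$. The tags then have no effect on the votes, which proves part~2. For an $\eps$-BT judge, each of the at most $L$ terms in Eq.~\eqref{eq:shat} errs by at most $\eps$. Hence $|\hat s(x,i)-s(x)+s(a_1)|\le\eps L$, and Eq.~\eqref{eq:tilt} gives part~3.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

\paragraph{The sampler.}
For a large enough constant $C$, set
\[
\bar L=\lfloor1+R\rfloor,\qquad M=\lceil\bar L/\eps\rceil,\qquad T=\lceil C\tau(B+\log(1/\eps))\rceil,\qquad\zeta=\frac{\eps}{M(T+1)\bar L}.
\]
A \emph{test} of $x$ against an anchor $a$ takes $m=\lceil Ce^{4\Lambda}\log(1/\zeta)\rceil$ votes. It reports \emph{below} if $x$ wins a fraction less than $\frac34\sigma(-4\Lambda)$ of them, \emph{above} if $a$ does, and \emph{near} otherwise. To tag $x$, test it against every anchor and return the first index reported near. If there is none, the tag is \emph{new}.

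A \emph{run} is Algorithm~\ref{alg:relay} with two changes. First, each proposal is $y=x$ with probability $1/2$; such a proposal receives a fresh tag and has $r_0=1$. Second, if a state is tagged new, the run aborts, and that state is inserted into the ladder after the last anchor that it was reported above (or first, if there is none).

The sampler starts with an empty ladder, draws $J$ uniformly from $\{1,\dots,M\}$, and performs $J$ runs, keeping the ladder between them. It returns the final state of run $J$. If that run aborts, or if the vote budget is exhausted, it returns a draw from $\mu_0$.

\begin{proof}
\emph{Step 1: correct tests.} Let $\Delta=s(x)-s(a)$. Call a report correct if it is below and $\Delta\le-3\Lambda$, above and $\Delta\ge3\Lambda$, or near and $|\Delta|\le6\Lambda$. If $\Delta>-3\Lambda$, then $x$ wins each vote with probability at least $\sigma(-4\Lambda)$. If $\Delta<-6\Lambda$, it wins with probability at most $\sigma(-5\Lambda)\le\sigma(-4\Lambda)/2$. The symmetric statements hold for $a$. By Chernoff's bound, each test is correct with probability at least $1-\zeta$.

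There are at most $M(T+1)\bar L$ tests before the first incorrect one. At a cost of $\eps$ in total variation, we may therefore replace every test by its law conditioned on being correct. This law still depends only on the pair. From now on the ladder satisfies $s(a_{i+1})-s(a_i)\ge3\Lambda$, so it has at most $\bar L$ anchors.

\emph{Step 2: the number of votes.} Every ladder edge has log-odds at least $1$ in the upward direction. When a block of $k\ge2$ edges is halved, the two coins agree with probability at least $\sigma(\lfloor k/2\rfloor)^2$. By Wald's identity, the expected cost of a merge is the sum of the two expected costs divided by the agreement probability. Block sizes strictly decrease along each branch of the recursion, so a block of $k$ edges costs at most $k\prod_{j\ge1}\sigma(j)^{-4}\le11k$ votes on average.

Each end edge has log-odds of magnitude at most $7\Lambda$, so it agrees with any other coin with probability at least $\sigma(-7\Lambda)$. A relayed vote thus costs at most $C\bar Le^{14\Lambda}$ votes on average. The expected total is at most
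\[
M(T+1)\bar L\,\bigl(m+CNe^{14\Lambda}\bigr).
\]
Set the budget to $1/\eps$ times this number, which is at most $Ce^{14\Lambda}H\log^2H$. It is exhausted with probability at most $\eps$, and we ignore it from now on.

\emph{Step 3: the bias for a fixed ladder.} Put $e_i=h_i-s(a_i)$ and $e_0=e_1$, with $e_0=0$ if the ladder is empty. Then $|e_{i+1}-e_i|\le\eps$. Let $k(u)$ be the number of anchors with score at most $u$. For the analysis only, extend $\hat s$ to the tag new by
\[
\hat s(x,\mathrm{new})=s(x)+e_{k(s(x))}.
\]
If $x$ receives an ordinary tag $i$, then $|\hat s(x,i)-s(x)-e_i|\le\eps$ and $|i-k(s(x))|\le2$. Also $|k(u)-k(\bar s)|\le1+|u-\bar s|/(3\Lambda)$. For every possible tag, the function $g=\hat s-s-e_{k(\bar s)}$ therefore satisfies
\begin{equation}\label{eq:g}
|g(x,i)|\le\eps\bigl(4+|s(x)-\bar s|/\Lambda\bigr)\le5 .
\end{equation}
Let $\nu(x,i)=\pi(x)\kappa(i\mid x)$, where $\kappa$ now includes the tag new, and let $\hat\nu\propto e^g\nu$. Eqs.~\eqref{eq:tilt} and~\eqref{eq:g} give
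\[
\TV(\hat\nu,\nu)\le C\eps(1+D/\Lambda).
\]

\emph{Step 4: mixing for a fixed ladder.} Let $\hat P$ be the tagged chain that never aborts and uses exact BT votes for the extended $\hat s$. As in Theorem~\ref{thm:exact}, it is lazy and reversible for $\hat\nu$. Let $P'$ be the same chain with $s$ in place of $\hat s$, which is reversible for $\nu$.

For a function $f(x,i)$, let $\bar f(x)$ and $v(x)$ be its mean and variance under $\kappa(\cdot\mid x)$. By Jensen's inequality, the proposals from $q$ contribute at least $\mathcal E(\bar f)/2$ to the Dirichlet form of $P'$. The proposals $y=x$ contribute at least $\pi(v)/8$, since $\alpha(1,0)\ge1/2$. As $\Var_\nu f=\Var_\pi\bar f+\pi(v)$, the relaxation time of $P'$ is at most $8\tau$.

By Eq.~\eqref{eq:g} and Lemma~\ref{lem:alpha}, the stationary densities and the acceptance probabilities of $\hat P$ and $P'$ agree within factors $e^{10}$. So $\hat P$ has relaxation time at most $C\tau$. Its initial $\chi^2$ divergence is at most $e^{10+B}$. After $T$ steps its law is therefore within $\eps$ of $\hat\nu$.

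\emph{Step 5: the selected run.} Condition on $J$ and on the earlier runs. Run $J$ can be coupled with the chain $\hat P$ for its ladder, so that they agree unless the run aborts. By Steps 3 and 4, the final state of that chain has law within $\eps+C\eps(1+D/\Lambda)$ of $\pi$, whatever the ladder is.

If all $M$ runs were performed, at most $\bar L$ would abort, because each abort adds an anchor. Hence run $J$ aborts with probability at most $\bar L/M\le\eps$. Adding the errors proves the first claim. The second follows by taking $\Lambda=(\log Q)/28$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:local} and Theorem~\ref{thm:optimal}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
The ideal chain moves to each neighbor with probability $\alpha(1,0)/4\in[1/8,1/4]$, so $\tau=\Theta(n^2)$. On adjacent states, the length-biased judge coincides with the exact BT judge for $s'$. Hence \pref{} converges to $\pi'(x)\propto e^{\eps x}$, and any sampler that compares only adjacent states has the same output law in both cases. The upper half of $\X$ has probability $1/2$ under $\pi$ and $\sigma(\eps n/2)$ under $\pi'$. Both claims follow.
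\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
We compare $s$ and its exact BT judge with two alternatives. In each case $\pi'$ is the target of the alternative score $s'$.

First, take $\pi(A)\in[1/4,3/4]$ and $s'=s+\eps\mathbf 1_A$. The exact judge for $s$ is $\eps$-BT for $s'$, and $\pi'(A)-\pi(A)\ge c\eps$. So the error is at least $c\eps/2$ for one of the two scores.

Second, put $G=2\log Q$. Let $\phi$ be whichever of $\max\{s-\bar s,0\}$ and $\min\{s-\bar s,0\}$ has $\E_\pi|\phi|\ge D/2$, and let $s'=s+\eps\phi/G$. Then $|s'-s|\le1$. Write $\Delta$ and $\Delta'$ for the differences of $s$ and $s'$ on a pair. They have the same sign, and $|\Delta|\le|\Delta'|\le(1+\eps/G)|\Delta|$.

Consider the judge with log-odds $\Delta$ when $|\Delta|\le G$, and $\Delta'$ otherwise. It is memoryless and $\eps$-BT for $s'$. Its vote probabilities differ from those of the exact judge for $s$ by at most $e^{-G}=Q^{-2}$. The two output laws are therefore within $1/Q$.

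The set $\{\phi=0\}$ has $\pi$-probability at least $1/2$. Under $\pi'$ its probability is divided by $Z=\E_\pi e^{\eps\phi/G}\le e$. Since $\phi$ has one sign and $|\eps\phi/G|\le1$, we have $|Z-1|\ge\eps D/(4G)$. Hence $\TV(\pi,\pi')\ge c\eps D/\log Q$, and the error is at least $c\eps D/(2\log Q)-1/Q$ for one of the two scores. The larger of the two lower bounds gives the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:memory}}\label{app:memory}

Throughout, $Q$ is larger than a suitable absolute constant. Put
\[
\ell=2\lceil22\log_2Q\rceil,\qquad U=10\ell .
\]
Let $n$ be the largest even integer with $C_0n^2\ell^2\le\tau$, where $C_0\ge1$ is the constant in Lemma~\ref{lem:good}. By the hypothesis on $\tau$, we have $2\le n\le\sqrt Q$ and $n\ge c\sqrt\tau/\log Q$. Finally, set
\[
\delta=\min\{1/n,\ \eps/(8U)\}\ge c/(Q\log Q).
\]
It suffices to prove that the error is at least $c\delta n$.

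\subsubsection{The instances}

\paragraph{The public graph.}
A \emph{network state} is a pair $(r,\omega)$, with position $r\in\{0,\dots,n\ell\}$ and word $\omega\in\{0,1\}^\ell$. For $1\le j\le\ell$, join $(i\ell+j-1,\omega)$ to $(i\ell+j,\omega')$ whenever the two words agree outside coordinate $j$. The \emph{trail} from $(i\ell,\omega)$ to $((i+1)\ell,\omega')$ is the path of length $\ell$ that overwrites $\omega$ with $\omega'$ one coordinate at a time.

There are at most $2^{2\ell}$ network states. Make them the leaves of a rooted tree in which every leaf has depth $2\ell$ and every node has at most two children. Join the root $o$ to $x_0=(n\ell/2,0^\ell)$. Let $\X$ be the set of all nodes. The resulting graph has degree at most $6$. The kernel $q$ proposes each neighbor with probability $1/6$ and otherwise stays put. Define the background weight $b(z)=4^{-\mathrm{depth}(z)}$, with depth measured in the tree.

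\paragraph{The hidden graph.}
Take disjoint layers $V_0,\dots,V_n$ of sizes
\[
m_i=\lceil Q^8e^{\delta i}\rceil\quad\text{in world }+,\qquad m_i=\lceil Q^8e^{\delta(n-i)}\rceil\quad\text{in world }- .
\]
Thus $Q^8\le m_i\le3Q^8$, and there are at most $Q^9$ vertices. For adjacent layers $i,j$, let
\[
\rho_{ij}=m_j/\min\{m_i,m_j\}\in[1,1+2\delta].
\]
For each pair in $V_i\times V_{i+1}$, draw an independent Poisson process on $[0,U]$ with intensity $Q/\min\{m_i,m_{i+1}\}$. Each point is an edge $e$ joining the pair, and its value $u_e$ is the \emph{dimness} of that edge.

One fixed vertex $v_0\in V_{n/2}$ has the name $0^\ell$. All other vertices have independent uniform names in $\{0,1\}^\ell$. Place $v\in V_i$ at the network state $(i\ell,\mathrm{name}(v))$, so that each edge determines a trail. The score is
\[
s=\log w,\qquad w(z)=b(z)+\sum_{e:\ z\in\mathrm{trail}(e)}e^{-u_e}.
\]
Let $\phi(r,\omega)=\mathrm{sign}(r-n\ell/2)$ on network states, and $\phi=0$ elsewhere.

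\subsubsection{The instances mix rapidly and have different targets}

We use the matrix Chernoff bound~\cite{tropp} in the following form. If independent positive semidefinite $d\times d$ matrices have norm at most $\beta$, and their means sum to $I$, then their sum dominates $I/2$ with probability at least $1-de^{-1/(8\beta)}$.

\begin{lemma}\label{lem:good}
In world $\pm$, with probability $1-O(Q^{-3})$, the relaxation time is at most $C_0n^2\ell^2$, we have $R,B\le C\log Q$, and $\pm\pi(\phi)\ge c\delta n$.
\end{lemma}

\begin{proof}
By symmetry, consider world $+$. Scalar Chernoff bounds show that two events hold with probability $1-O(Q^{-3})$. First, the number of edges between $V_i$ and $V_{i+1}$ is within a factor $2$ of its mean $QUm_{i+1}$, for every $i$. In particular, there are at most $Q^{10}\le2^\ell$ edges. Second, every weighted degree $\sum_{e\ni v}e^{-u_e}$ lies in $[1,8Q]$.

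On these events, $2^{-4\ell}\le w\le2^{\ell+1}$ and $w(x_0)\ge1$, and the total weight is $W=\sum_zw(z)\le C\ell nQ^9$. This proves the bounds on $R$ and on $B=1+\log(1/\pi(x_0))$.

\emph{Expansion of the hidden graph.} For a function $f$ on the vertices, let $\bar f_i$ and $\Var_i$ be its mean and variance on $V_i$. Put
\[
\mathcal L(f)=\sum_{e=vv'}e^{-u_e}(f(v)-f(v'))^2,\qquad F_i=\Var_i+\Var_{i+1}+(\bar f_i-\bar f_{i+1})^2 .
\]
Condition on edge counts that satisfy the first event. The edges are then independent, with uniform endpoints and dimness, so $\E\mathcal L(f)\ge\frac14Q^9\sum_iF_i$. A single edge between $V_i$ and $V_{i+1}$ contributes at most $9Q^8F_i\le(36/Q)\,\E\mathcal L(f)$.

Apply the matrix Chernoff bound to functions modulo constants, with the inner product given by $\E\mathcal L$. Except with probability $Q^9e^{-Q/288}$, it yields $\mathcal L(f)\ge\frac18Q^9\sum_iF_i$ for all $f$. Since $(\bar f_i-\bar f_0)^2\le n\sum_jF_j$, we conclude that
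\begin{equation}\label{eq:expand}
Q\sum_v(f(v)-\bar f_0)^2\le Cn^2\mathcal L(f).
\end{equation}

\emph{The spectral gap.} Now let $f$ be a function on $\X$, and evaluate it at a hidden vertex through that vertex's network state. Let
\[
\mathcal D(f)=\sum_{zz'}\min\{w(z),w(z')\}\,(f(z)-f(z'))^2,
\]
where the sum is over the edges of the public graph. For neighbors, $P(z,z')=\frac1{12}w(z')/(w(z)+w(z'))$. Therefore $W\mathcal E(f)\ge\mathcal D(f)/24$.

Let $S_e$ be the sum of the squared increments of $f$ along the trail of $e$. Then $\sum_ee^{-u_e}S_e\le\mathcal D(f)$, and Cauchy--Schwarz gives $\mathcal L(f)\le\ell\,\mathcal D(f)$. With $v_e$ the left endpoint of $e$, the degree bound and Eq.~\eqref{eq:expand} give
\[
\sum_ee^{-u_e}\!\!\sum_{z\in\mathrm{trail}(e)}\!\!(f(z)-\bar f_0)^2\le2(\ell+1)\sum_ee^{-u_e}\bigl[\ell S_e+(f(v_e)-\bar f_0)^2\bigr]\le Cn^2\ell^2\mathcal D(f).
\]
It remains to bound the same sum for the background weight. The subtree at any node $z$ has background weight at most $2b(z)$. Cauchy--Schwarz along the paths to the root gives
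\[
\sum_zb(z)(f(z)-f(o))^2\le4\ell\,\mathcal D(f).
\]
Moreover, $\sum_zb(z)\le2$ and $(f(o)-f(x_0))^2\le\mathcal D(f)$. By Eq.~\eqref{eq:expand}, $(f(x_0)-\bar f_0)^2\le Cn^2\ell\,\mathcal D(f)$. Altogether,
\[
W\,\Var_\pi f\le\sum_zw(z)(f(z)-\bar f_0)^2\le Cn^2\ell^2\mathcal D(f),
\]
which bounds the relaxation time.

\emph{The imbalance.} Let $Y=\sum_ee^{-u_e}\sum_{z\in\mathrm{trail}(e)}\phi(z)$. The background weight is symmetric about the middle position, so $\pi(\phi)=Y/W$. For $i<n/2$, the inner sum is $-\ell$ or $-(\ell+1)$ for all edges between $V_i$ and $V_{i+1}$. It takes the opposite value for edges between $V_{n-1-i}$ and $V_{n-i}$. Hence
\[
\E Y\ge\ell Q(1-e^{-U})\sum_{i<n/2}(m_{n-i}-m_{i+1})\ge c\,\ell Q^9\delta n^2,\qquad\Var\,Y\le C\ell^2nQ^9 .
\]
By Chebyshev's inequality, $Y\ge\E Y/2$ except with probability $C/(Q^9\delta^2)=O(Q^{-3})$. Dividing by $W$ completes the proof.
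\end{proof}

\subsubsection{The judge makes the two worlds look alike}

We first define a simulator that answers queries by exploring the hidden graph. Initially only $v_0$ is \emph{discovered}. To \emph{expand} a discovered vertex $v\in V_i$, the simulator examines all edges from $v$ to vertices that have not been expanded. An edge $e$ into $V_j$ receives the \emph{perceived dimness}
\[
\tilde u_e=\rho_{ij}\,u_e .
\]
If $\tilde u_e\le U$, the edge becomes \emph{visible} and its other endpoint is discovered. Otherwise the edge is \emph{suppressed}. The simulator reads only the names of discovered vertices.

For $0\le j\le\ell/2$, say that the state $(i\ell+j,\omega)$ \emph{points at} $v\in V_i$ if $\omega$ and $\mathrm{name}(v)$ have the same second half. For $0<j<\ell/2$, say that $(i\ell-j,\omega)$ points at $v\in V_i$ if they have the same first half. Every state on a trail points at one of that trail's endpoints.

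When a state $z$ is first submitted, the simulator checks whether $z$ points at exactly one discovered vertex. If so, it expands that vertex, unless it has done so already. It then fixes
\[
\tilde w(z)=b(z)+\sum_{\text{visible }e:\ z\in\mathrm{trail}(e)}e^{-\tilde u_e},\qquad\tilde s(z)=\log\tilde w(z).
\]
It announces these values and votes by BT with them.

The \emph{judge} follows the simulator until the simulator is about to assign a value outside $[s(z)-\eps,s(z)]$. From then on, the judge gives every new state its true score. So the judge is $\eps$-BT on every instance, and it has the form stated in the theorem.

\begin{lemma}\label{lem:legal}
In either world, the judge and the simulator agree throughout the interaction with probability $1-O(Q^{-3})$.
\end{lemma}

\begin{proof}
Run the algorithm against the simulator. It submits at most $2Q$ states. Recall that $2^{-\ell/2}\le Q^{-22}$. The probability that two names share their first half or their second half is at most $Q^{18}Q^{-22}$. Given the history, the names of undiscovered vertices are uniform. So the probability that some state, when first submitted, points at an undiscovered vertex is at most $2Q\cdot Q^9Q^{-22}$. Exclude these two events, and also the event that there are more than $2^\ell$ edges.

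Consider a submitted state $z$. If it lies on no trail, then $\tilde w(z)=w(z)$. Otherwise it points at exactly one vertex $v$, which has been expanded by the time $\tilde w(z)$ is fixed. Every trail through $z$ belongs to an edge at $v$, and each such edge is by then visible or suppressed.

A visible edge has $0\le\tilde u_e-u_e\le2\delta U\le\eps/4$. A suppressed edge has $u_e\ge U/2=5\ell$, so the suppressed edges have total weight at most
\[
2^\ell e^{-5\ell}\le2^{-6\ell}\le(\eps/4)\,b(z).
\]
Therefore $\tilde w(z)\le w(z)\le(e^{\eps/4}+\eps/4)\,\tilde w(z)\le e^\eps\tilde w(z)$, as required.
\end{proof}

\begin{lemma}\label{lem:same}
There is a law on transcripts, the same for both worlds, that is within total variation $O(Q^{-3})$ of the interaction with the simulator in either world.
\end{lemma}

\begin{proof}
Define an ideal simulator that grows a tree from $v_0$ and has no hidden graph. To expand a vertex, it draws a Poisson process of intensity $Q$ on $[0,U]$ for each adjacent layer. Each point is the perceived dimness of a visible edge to a new vertex, which receives a fresh uniform name. All other rules are unchanged. This simulator does not depend on the world.

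Now consider a real expansion of $v\in V_i$. The edges that it examines have not been read before, so they are independent of the history. Those into $V_j$ can be generated in three steps. Draw their dimness values as a Poisson process of intensity $Q\rho_{ij}$ on $[0,U]$. Give each point an independent uniform endpoint in $V_j$. Delete the points whose endpoint has already been expanded.

Before deletion, the perceived values form a Poisson process of intensity $Q$ on $[0,\rho_{ij}U]$. Its restriction to $[0,U]$ has exactly the ideal law. Call it a \emph{collision} if an endpoint equals $v_0$ or any endpoint generated earlier. Until the first collision, nothing is deleted, and every visible edge leads to a new vertex with an unread name. So the two simulators can be coupled to agree until then.

There are at most $2Q$ expansions, and each generates a Poisson number of points with mean at most $4QU$. Except with exponentially small probability, at most $16Q^2U$ points are generated. A collision among this many points has probability at most $(16Q^2U)^2/Q^8=O(Q^{-3})$.
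\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Let $\nu$ be the law of the algorithm's output against the ideal simulator. Suppose that $\nu(\phi)\le0$; the other case is symmetric, using world $-$.

Draw the instance from world $+$, and let $\mu$ be the law of the output against the judge, given the instance. Lemmas~\ref{lem:legal} and~\ref{lem:same} give $\E\,\mu(\phi)\le O(Q^{-3})$. The event in Lemma~\ref{lem:good} has probability $1-O(Q^{-3})$, and $|\phi|\le1$. So some instance in that event has $\mu(\phi)\le O(Q^{-3})$. This instance has the required relaxation time and the required bounds on $R$ and $B$. Since $\delta n\ge c/(Q\log Q)$,
\[
\TV(\mu,\pi)\ge\tfrac12\bigl(\pi(\phi)-\mu(\phi)\bigr)\ge c\,\delta n\ge c\min\bigl\{1,\ \eps\sqrt\tau/\log^2Q\bigr\}.\qedhere
\]
\end{proof}

\end{document}
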